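\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\DeclareMathOperator{\ksd}{KSD}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\br}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{Blind Spots of Kernel Stein Discrepancy on Compact Manifolds\\ and the Two-Piece Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
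\maketitle

\begin{abstract}
A small kernel Stein discrepancy (KSD) is routinely read as evidence that a fitted model is close to the data. The convergence theorems available on manifolds justify this for one target at a time, whereas minimum KSD estimation and composite testing search an unbounded parameter space. We treat all members of a smooth exponential family $p_\theta\propto\exp(\theta^\top\zeta+\eta)$ on a compact connected manifold at once, and find that the deciding condition is Banchoff's two-piece property of $\zeta$. For Sobolev kernels, the best constant in bounding the error on smooth test functions by the KSD grows at most polynomially in $\theta$ if $\zeta$ has this property. Otherwise it grows exponentially on an open cone, with an exponent that we identify. For Gaussian and other $C^1$-universal kernels and an immersion $\zeta$, the property is equivalent to uniform convergence control on every closed cone of Morse parameters. Our main theorem concerns linear families on real flag manifolds, including the matrix Fisher family on connected Stiefel manifolds and rotation groups and the matrix Bingham family on Grassmannians. There the Gaussian and inverse multiquadric KSDs control weak convergence uniformly over the \emph{whole} parameter space. With a Sobolev kernel, the error on sufficiently smooth test functions is at most $C\,\ksd^{1-\delta}$ for any $\delta\in(0,1)$, with $C$ independent of $\theta$, and $\delta=0$ is impossible. All constants may depend on the manifold.
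\end{abstract}

\section{Introduction}

Directions, frames, rotations and subspaces are observations that lie on compact manifolds. The standard models for them are exponential families
\begin{equation}\label{family}
p_\theta(x)\propto\exp\big(\theta^\top\zeta(x)+\eta(x)\big),\qquad \theta\in\R^s,
\end{equation}
such as the von Mises--Fisher, Bingham and Fisher--Bingham families and their matrix versions. Their normalization constants are hard to evaluate. The \emph{kernel Stein discrepancy} (KSD) \cite{CSG,LLJ} compares a distribution $Q$ with the model $P_\theta$ without that constant. Qu and Vemuri \cite{QV} constructed a KSD on Riemannian manifolds and built two procedures on it: a minimum KSD estimator (MKSDE), which has a closed form for \eqref{family}, and a composite goodness of fit test.

Both procedures minimize the KSD over an unbounded set of parameters. A small minimum is informative only if the tolerance in ``small KSD implies closeness'' does not deteriorate too much as $\theta$ grows. The ideal situation is the following, where $\W$ is the $1$-Wasserstein distance.

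\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black,title=Uniform control]
The KSD has \emph{uniform control} on $\Theta\subset\R^s$ if for each $\epsilon>0$ there is $\delta>0$ such that, for all $\theta\in\Theta$ and all probability measures $Q$,
\[
\ksd(P_\theta,Q)\le\delta\quad\Longrightarrow\quad\W(P_\theta,Q)\le\epsilon .
\]
\end{tcolorbox}

At the other extreme, the family has a \emph{blind spot} if there are $c>0$ and a nonempty open cone such that, for every sufficiently large $\theta$ in the cone, some $Q$ satisfies
\[
\W(P_\theta,Q)\ge c,\qquad \ksd(P_\theta,Q)\le e^{-c|\theta|}.
\]
The objective of this paper is to tell these situations apart from the geometry of $\zeta$.

\subsection{Context}

\subsubsection{Guarantees for a single target}
Convergence control on $\R^d$ was established by Gorham and Mackey \cite{GM} and extended by Barp et al.\ \cite{BSGM}; see \cite{LMO} for a recent account. On compact manifolds it was proved for Sobolev kernels in \cite{BOPG}, and for restrictions of characteristic translation-invariant kernels in \cite[Thm.~3.4]{QV}. These theorems fix the target. Le et al.\ \cite{LLBF} obtained explicit bounds for the Stein equation under the Bakry--\'Emery condition. For the von Mises--Fisher family on $\mathbb S^d$, that condition holds only when the concentration is below $d-1$. We know of no earlier KSD guarantee that is uniform over all parameters of the matrix Fisher or matrix Bingham family.

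\subsubsection{Blindness and low temperature}
Score-based discrepancies are known to overlook the weights of well separated modes \cite{WK,LDG}. Koehler et al.\ \cite{KHR} explained the corresponding inefficiency of score matching through isoperimetry. Holley, Kusuoka and Stroock \cite{HKS} showed that the low-temperature spectral gap of a Gibbs measure is determined by the depth of its deepest secondary well. When there is no such well, Lyapunov functions that exploit the unstable directions at saddle points give functional inequalities \cite{MS,Capel}.

We borrow the notion of depth and the path argument from \cite{HKS}, the truncation to one mode from the literature on blindness, and the use of unstable directions from \cite{MS}. Two further difficulties arise in our problem. The KSD only sees test fields of bounded smoothness, so a functional inequality does not bound it from below uniformly in $\theta$. Moreover, $\theta$ can diverge at several different speeds at once, so that the critical points degenerate.

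\subsection{Our work and contributions}
The results are listed below, and their proofs are collected in Appendix \ref{proofs}.

\begin{itemize}
\item \emph{A geometric criterion for blind spots:} For Sobolev kernels, Thm.~\ref{rate} determines the best constant in the comparison of the KSD with smooth test functions, up to a polynomial factor. That constant is polynomially bounded exactly when no hyperplane cuts $\zeta(M)$ into more than two pieces, in the sense of \S\ref{background}. Thm.~\ref{dichotomy} shows that the same condition governs all $C^1$-universal kernels in generic directions.

\item \emph{Uniform control on real flag manifolds:} Our main result, Thm.~\ref{main}, gives uniform control on the entire parameter space for the linear family on every real flag manifold, with any smooth $\eta$. For Sobolev kernels it gives a nearly linear inequality whose constant is free of $\theta$. Thm.~\ref{sharp} shows that a linear one cannot hold.

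\item \emph{A limit on the size of a model:} A minimal family with an immersive statistic on a $d$-dimensional manifold has a blind spot as soon as it has more than $d(d+3)/2$ parameters. For $d\ge2$, only the Bingham statistic on $\R P^d$ reaches that number without one (Cor.~\ref{size}). This follows from our criterion and classical theorems on tight immersions.

\item \emph{Estimation and testing:} In \S\ref{testing} we show that, on flag manifolds, the minimized KSD certifies the fit of the MKSDE. We also show that the composite test rejects a bad fit once the sample size is of the order of the fitted concentration. In \S\ref{examples} we classify the exponential families on connected compact manifolds that are considered in \cite{QV}.
\end{itemize}

\section{Mathematical Background}\label{background}

This section recalls the geometric results that we use. We refer to \cite{CR} for tight immersions and to \cite[Ch.~VI--VII]{Knapp} for restricted roots.

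\paragraph{Notation}
We write $\rho$ for the Riemannian distance on $M$, $\Omega$ for the volume measure, $Q(f)$ for the integral of $f$, and $vf$ for the derivative of $f$ along a vector field $v$. The function $H_\theta:=\theta^\top\zeta$ is called a \emph{height function}, and $\br\theta:=1+|\theta|$. We set
\[
d_k(P,Q):=\sup\big\{|P(h)-Q(h)|:\ h\in C^\infty(M),\ \|h\|_{C^k}\le1\big\}.
\]
Mollification gives $\W\le C\,d_k^{1/k}$ for $k\ge1$. The family is \emph{minimal} if $1,\zeta_1,\dots,\zeta_s$ are linearly independent. We call $\theta$ a \emph{Morse parameter} if every critical point of $H_\theta$ is nondegenerate. When $\zeta$ is an immersion, these parameters form an open cone of full measure by Sard's theorem.

\paragraph{The two-piece property}
Following Banchoff \cite{Ban}, $\zeta$ has the \emph{two-piece property} (TPP) if $\{H_\theta>c\}$ is connected or empty for all $\theta$ and $c$. On a compact manifold one may equivalently use the sets $\{H_\theta\ge c\}$. Ovaloids and round tori of revolution in $\R^3$ are examples. The first theorem says that the property limits the number of parameters.

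\begin{theorem}[Kuiper \cite{Kui}, Little and Pohl \cite{LP}]\label{kuiper}
Let $\zeta:M\to\R^s$ be a smooth immersion of a compact connected $d$-manifold. Suppose that $\zeta$ has the TPP and that its image lies in no hyperplane. Then $s\le d(d+3)/2$. If $d\ge2$ and equality holds, then $M\cong\R P^d$, and $\zeta$ is the Veronese embedding $\pm x\mapsto xx^\top$, $|x|=1$, up to a projective transformation.
\end{theorem}

\paragraph{Real flag manifolds}
Let $\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, with the inner product obtained from the Killing form. Let $K$ be the compact connected group generated by $\operatorname{ad}\mathfrak k$. A \emph{real flag manifold} is an orbit $M=Kb\subset\mathfrak p$, equipped with a $K$-invariant metric. Its \emph{linear family} is \eqref{family} with $\zeta(x)=x$ and $\theta\in\mathfrak p$. Matrix examples are given in \S\ref{examples}.

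Each $E\in\mathfrak k$ defines a divergence-free Killing field $D_E(x)=[E,x]$. A \emph{polynomial field} is a finite sum of such fields multiplied by polynomials in $x$. The second theorem describes the height functions of these manifolds.

\begin{theorem}[\cite{BS,TK,DKV}]\label{flag}
A real flag manifold has the TPP. For each $\omega\in\mathfrak p$, the critical set of $H_\omega$ is a finite union of orbits of the identity component of the stabilizer of $\omega$ in $K$. The Hessian of $H_\omega$ is nondegenerate in the directions normal to these orbits.
\end{theorem}

\section{KSD on Exponential Families}

\subsection{Stein operator and Stein class}

The following assumptions are in force throughout.

\begin{assumption}
$M$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. The maps $\zeta$ and $\eta$ are smooth, and \eqref{family} is a density with respect to $\Omega$.
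\end{assumption}

\begin{assumption}
The smooth vector fields $D^1,\dots,D^m$ span every tangent space, and the kernel $\kappa$ belongs to $C^{(1,1)}(M)$.
\end{assumption}

The Stein operator of \cite{QV} acts on $\vec f\in\mathcal H_\kappa^m$ only through the field $v=\sum_lf_lD^l$. It equals
\[
\T_\theta v=p_\theta^{-1}\Div(p_\theta v)=\Div v+v\eta+vH_\theta .
\]
Let $\F$ be the Hilbert space of these fields with the quotient norm. Then
\[
\ksd(P_\theta,Q)=\sup\{Q(\T_\theta v):\ \|v\|_\F\le1\}.
\]
We have $P_\theta(\T_\theta v)=0$ for every $C^1$ field $v$. The unit ball of $\F$ is relatively compact in $C^1$, by the reproducing property for derivatives and the Arzel\`a--Ascoli theorem.

\paragraph{Conditions on the Stein class}
We use three conditions. Each implies those listed before it.
\begin{itemize}
\item[\textbf{(U)}] $\F$ is dense in the space of $C^1$ vector fields.
\item[\textbf{(P)}] (For real flag manifolds.) $\F$ contains all polynomial fields.
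\item[\textbf{(S)}] $\F$ contains all $C^\ell$ vector fields, for some integer $\ell\ge1$.
\end{itemize}
Under (S), the closed graph theorem gives $\|v\|_\F\le C\|v\|_{C^\ell}$.

\begin{example}\label{kernels}
Let $M$ be embedded in a Euclidean space. Restrictions of characteristic translation-invariant $C^{(1,1)}$ kernels satisfy (U) \cite[Thm.~17]{SS}. Restrictions of $C^{(1,1)}$ Mat\'ern kernels generate Sobolev spaces \cite[Thm.~5]{FW}, so they satisfy (S).

A flag manifold lies in a sphere. There the Gaussian and inverse multiquadric kernels are power series in $x^\top y$ with positive coefficients, so $\mathcal H_\kappa$ contains every polynomial. Hence (P) holds when the $D^l$ are the Killing fields of a basis of $\mathfrak k$.
\end{example}

\subsection{Separation and the two-piece property}

Define the \emph{depth} of $\theta$ by
\[
\m(\theta):=\sup_{x,y\in M}\Big[\min\{H_\theta(x),H_\theta(y)\}-\sup_{\gamma}\min_{\gamma}H_\theta\Big],
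\]
where $\gamma$ runs over the paths from $x$ to $y$. The function $\m$ is nonnegative, positively homogeneous and Lipschitz. It vanishes at $\theta$ exactly when all nonempty sets $\{H_\theta>c\}$ are connected. Thus the TPP means $\m\equiv0$.

Let $\mathcal C_k(\theta)\in[0,\infty]$ be the least constant such that
\[
d_k(P_\theta,Q)\le\mathcal C_k(\theta)\,\ksd(P_\theta,Q)\qquad\text{for all probability measures }Q.
\]

\begin{theorem}[Size of the separation constant]\label{rate}
Suppose that \textup{(S)} holds and $k\ge\ell$. There is a constant $C$ such that, for all $\theta\in\R^s$,
\[
C^{-1}\br\theta^{-(k+d+1)}e^{\m(\theta)}\ \le\ \mathcal C_k(\theta)\ \le\ C\br\theta^{2d+\ell}e^{\m(\theta)} .
\]
Consequently the following are equivalent: $\zeta$ has the TPP; $\mathcal C_k$ is polynomially bounded; the family has no blind spot.
\end{theorem}

Condition (S) excludes the Gaussian kernel. The next theorem includes it, and has no polynomial loss, but it leaves out the non-Morse directions.

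\begin{theorem}[Universal kernels]\label{dichotomy}\leavevmode
\begin{enumerate}
\item If $\zeta$ does not have the TPP, then the family has a blind spot for every kernel. The measures $Q$ can be chosen with smooth densities.
\item If $\zeta$ has the TPP and \textup{(U)} holds, then the KSD has uniform control on every closed cone whose nonzero elements are Morse parameters.
\end{enumerate}
For an immersion $\zeta$ and under \textup{(U)}, the conclusion of part 2 is therefore equivalent to the TPP.
\end{theorem}

\begin{corollary}\label{size}
Suppose that the family is minimal, that $\zeta$ is an immersion, and that for some kernel there is no blind spot. Then $s\le d(d+3)/2$. If $d\ge2$ and equality holds, then up to a diffeomorphism and a linear change of parameter, $M=\R P^d$ and $p_A(x)\propto\exp(x^\top Ax+\eta(x))$.
\end{corollary}

The bound $d(d+3)/2$ is also the number of parameters of the Gaussian family on $\R^d$.

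\subsection{Uniform control on real flag manifolds}

The directions left out by Thm.~\ref{dichotomy} matter in practice. For example, a rotation may be tightly constrained about two axes and diffuse about the third, or a Bingham parameter may have eigenvalue gaps of very different sizes. Our main theorem covers all such regimes with one constant.

\begin{theorem}[Uniform control]\label{main}
Consider the linear family on a real flag manifold, with any smooth $\eta$.
\begin{enumerate}
\item Under \textup{(P)}, the KSD has uniform control on the whole parameter space $\mathfrak p$.
\item Under \textup{(S)}, for every $\delta\in(0,1)$ there are $k$ and $C$ such that
\begin{equation}\label{nearlinear}
d_k(P_\theta,Q)\le C\,\ksd(P_\theta,Q)^{1-\delta}
\end{equation}
for all $\theta\in\mathfrak p$ and all probability measures $Q$. In particular, $\W(P_\theta,Q)\le C'\ksd(P_\theta,Q)^{(1-\delta)/k}$.
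\end{enumerate}
\end{theorem}

The usual route to such an inequality is to solve the Stein equation with a solution that is bounded in $\F$. This would give exponent one, and it cannot be done uniformly in $\theta$.

\begin{theorem}[The exponent is sharp]\label{sharp}
If $\zeta$ is an immersion, then $\sup_\theta\mathcal C_k(\theta)=\infty$ for every kernel and every $k$. In particular, \eqref{nearlinear} fails for $\delta=0$.
\end{theorem}

The proof of Thm.~\ref{main} uses the positivity of $Q$ instead. We split $\theta$ into a large and a moderate part at a gap between its scales. One polynomial field satisfies a Stein \emph{inequality} that confines $Q$ near the set $\Sigma$ where the large part is maximal. The Killing fields that generate $\Sigma$ annihilate the large part, so the Stein equation on $\Sigma$ only involves the moderate one. An iteration in the normal directions then removes the remaining error to any order.

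\begin{remark}
We do not track how the constants depend on the manifold. We also do not decide whether the TPP alone gives uniform control on all of $\R^s$. Outside flag manifolds, Thms.~\ref{rate} and \ref{dichotomy} are what we prove.
\end{remark}

\section{MKSDE and the Composite Goodness of Fit Test}\label{testing}

Let $\widehat Q_n$ be the empirical measure of $x_1,\dots,x_n$, and let $\kappa_\theta$ be the Stein kernel. Then
\[
V_n(\theta):=\ksd^2(P_\theta,\widehat Q_n)=n^{-2}\textstyle\sum_{i,j}\kappa_\theta(x_i,x_j).
\]
The MKSDE $\hat\theta$ minimizes $V_n$ \cite{BBDGM,QV}. Composite kernel tests were introduced in \cite{KGBF}. The $V$-statistic test of \cite{QV} rejects the family at nominal level $\beta$ if $nV_n(\hat\theta)$ exceeds the $(1-\beta)$-quantile of $\sum_i\hat\lambda_iZ_i^2$. Here the $\hat\lambda_i$ are the eigenvalues of $n^{-1}(\kappa_{\hat\theta}(x_i,x_j))_{ij}$, and the $Z_i$ are independent standard normal variables. We take the quantile to be computed exactly.

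\begin{theorem}\label{test}
Consider the linear family on a real flag manifold, and suppose that \textup{(P)} holds. For each $\epsilon>0$ there are $\delta,C>0$ such that the following hold for every sample and every value of $\hat\theta$.
\begin{enumerate}
\item If $V_n(\hat\theta)\le\delta^2$, then $\W(P_{\hat\theta},\widehat Q_n)\le\epsilon$.
\item If $\W(P_{\hat\theta},\widehat Q_n)>\epsilon$ and $n\ge C\br{\hat\theta}/\beta$, then the test rejects.
\end{enumerate}
\end{theorem}

These statements are deterministic. They need neither a compact parameter set nor a correctly specified model.

At a blind spot the situation is very different. For i.i.d.\ samples from $Q$,
\[
\mathbb E[nV_n(\theta)]=\int\kappa_\theta(x,x)\,Q(dx)+(n-1)\ksd^2(P_\theta,Q).
\]
The first term is the expected mean of the reference distribution at $\theta$. The excess over it is at most $ne^{-2c|\theta|}$, although $\W(P_\theta,Q)\ge c$.

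\section{Examples on Homogeneous Spaces}\label{examples}

\subsection{Stiefel manifold $\mathcal V_r(N)$, $r<N$, and $\SO(N)$}

\begin{itemize}
\item \emph{Matrix Fisher family}, $p\propto\exp\tr(F^\top X)$. The Stiefel manifold is a real flag manifold of $\mathfrak{so}(N,r)$, with $\mathfrak p=\R^{N\times r}$. Likewise $\SO(N)$ is one of $\mathfrak{so}(N,N)$. The KSD of \cite{QV} uses only the fields $X\mapsto EX$ with $E$ skew-symmetric. This suffices for (P), because every tangent field $v$ equals $EX$ for the skew-symmetric matrix $E=vX^\top-Xv^\top+Xv^\top XX^\top$. So that KSD, with the Gaussian or inverse multiquadric kernel, has uniform control over all $F$.

\item \emph{Matrix Bingham family on $\mathcal V_r(N)$}, $p\propto\exp\tr(X^\top AX)$. Let $A$ be diagonal with entries $a_1\ge\dots\ge a_N$, and suppose $\gamma:=a_r-a_{r+1}\ge2$. Let $\Delta(X)$ be the determinant of the top $r\times r$ block of $X$. If $\Delta(X)=0$, then the span of $X$ contains a unit vector whose first $r$ coordinates vanish, so $H_A(X)\le\max H_A-\gamma$. There are maximizers with either sign of $\Delta$, so the TPP fails.

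Lemma \ref{onemode} now gives a measure $Q$ on $\{\Delta>0\}$ with $\ksd(P_A,Q)\le C\br A^{d+1}e^{-\gamma}$. Every matrix Bingham law is invariant under changing the sign of a column. Hence $Q$ is at total variation distance at least $1/2$ from the \emph{whole} family.

\item \emph{Matrix Fisher--Bingham family on $\mathcal V_r(N)$}. It contains the previous family, so it also has a blind spot.
\end{itemize}

\subsection{Grassmann manifold $\mathcal G_r(N)$ and other flag manifolds}

Fix a nonscalar symmetric matrix $B$. The set $\{OBO^\top:O\in\SO(N)\}$ is a translate of a real flag manifold of $\mathfrak{sl}(N,\R)$. Thm.~\ref{main} therefore applies to $p\propto\exp\tr(AX)$, uniformly in $A$.

A projection $B$ of rank $r$ gives $\mathcal G_r(N)$, where the matrix Fisher, Bingham and Fisher--Bingham families coincide. Thus the Bingham model has a blind spot when its data are recorded as frames, and uniform control when they are recorded as subspaces.

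\subsection{Larger families}

The matrix Fisher family on $\SO(3)\cong\R P^3$ has $9=d(d+3)/2$ parameters. By Cor.~\ref{size}, adding any smooth statistic that is not affine in $X$ creates a blind spot. The eight-parameter bivariate von Mises family on the torus has one as well, since the bound for surfaces is five.

\appendix
\section{Proofs of Theorems}\label{proofs}

The positive constants $C,c$ may change from line to line and may depend on orders of differentiation. They never depend on $\theta$, $Q$, or the scales $L,\Lambda$ used below. For $L\ge1$ and a function or field $g$, put
\[
\|g\|_{j,L}:=\max_{0\le i\le j}L^{-i}\|g\|_{C^i}.
\]

\subsection{Two lemmas}

\begin{lemma}\label{solve}
Let $L\ge\br\theta$. For every smooth $g$ there is a smooth field $v$ such that $\T_\theta v=g-P_\theta(g)$ and
\[
\|v\|_{j,L}\le C_jL^{2d}e^{\m(\theta)}\|g\|_{j,L}\qquad\text{for all }j\ge0 .
\]
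The constants are uniform when $\eta$ ranges over a set that is bounded in every $C^j$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\varepsilon_0/L$, where $\varepsilon_0$ is small in terms of $M$. Choose a maximal $\varepsilon$-separated set $x_1,\dots,x_n$ in which $x_1$ maximizes $H_\theta$. Then $n\le CL^d$, and the balls $B(x_i,\varepsilon)$ cover $M$. Take a partition of unity $\chi_i$ supported in $B(x_i,2\varepsilon)$, with $\|\chi_i\|_{j,L}\le C$ and $\Omega(\chi_i)\ge c\varepsilon^d$. Put $\varphi_i=\chi_i/\Omega(\chi_i)$.

Let $R_i$ be the cube $(-4\varepsilon,4\varepsilon)^d$ in normal coordinates at $x_i$, and let $p=e^{H_\theta+\eta}$. Since $\|\log p\|_{C^j}\le CL$, we have $\|p^{\pm1}\|_{j,L}\le Cp(x_i)^{\pm1}$ on $R_i$.

We need a local fact. If a smooth $f$ is compactly supported in $R_i$ and $\Omega(f)=0$, then $f=\Div Y$ for a field $Y$ supported in $R_i$ with $\|Y\|_{j,L}\le C\|f\|_{j,L}$. To see this, let $J$ be the volume density in the coordinates $t_1,\dots,t_d$, and let $b$ be a bump of width $\varepsilon$ and integral one. Define
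\[
F_0=Jf,\qquad F_q=b(t_q)\int F_{q-1}\,dt_q,\qquad JY^q=\int_{-\infty}^{t_q}(F_{q-1}-F_q)\,dt_q\qquad(1\le q\le d).
\]
Then $F_d=0$, so $\sum_q\partial_q(JY^q)=Jf$. The bounds follow by scaling.

Now set $f_i=\chi_ip\,(g-P_\theta(g))$ and $\mu_i=\Omega(f_i)$, so that $\sum_i\mu_i=0$. There is a path from $x_i$ to $x_1$ on which $H_\theta\ge H_\theta(x_i)-\m(\theta)-1$. The $\varepsilon$-balls that meet it give a chain of distinct indices $i=i_0,\dots,i_q=1$. Consecutive centers are within $2\varepsilon$ of each other, and $p(x_{i_t})\ge ce^{-\m(\theta)}p(x_i)$ for all $t$. Write
\[
f_i-\mu_i\varphi_1=(f_i-\mu_i\varphi_i)+\sum_{t=1}^q\mu_i(\varphi_{i_{t-1}}-\varphi_{i_t}).
\]
Each term on the right has integral zero, is supported in some $R_{i_t}$, and has norm at most $Cp(x_i)\|g\|_{j,L}$. It is therefore $\Div Y$ for a field with $\|Y/p\|_{j,L}\le Ce^{\m(\theta)}\|g\|_{j,L}$. Let $v$ be the sum of these fields $Y/p$, of which there are at most $n^2$. Then $\Div(pv)=\sum_if_i=p\,(g-P_\theta(g))$.
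\end{proof}

\begin{lemma}\label{onemode}
Suppose $H_\theta(x)\ge b+2$, and let $O$ be the component of $\{H_\theta>b\}$ that contains $x$. There is a probability measure $Q$ with a smooth density, supported in $O\cap\{H_\theta\ge b+\frac12\}$, such that
\[
\ksd(P_\theta,Q)\le C\br\theta^{d+1}e^{b-H_\theta(x)}.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\chi=\mathbf 1_O\,\psi(H_\theta-b)$ and $Q=\chi P_\theta/P_\theta(\chi)$. With $p=e^{H_\theta+\eta}$, integration by parts gives
\[
Q(\T_\theta v)=-\,\Omega(p\,v\chi)/\Omega(p\chi).
\]
The derivative $v\chi$ vanishes where $H_\theta>b+1$, so $|\Omega(p\,v\chi)|\le C\br\theta e^b\|v\|_\infty$. On a ball of radius $c/\br\theta$ about $x$ we have $H_\theta\ge H_\theta(x)-1$ and $\chi=1$. Hence $\Omega(p\chi)\ge c\br\theta^{-d}e^{H_\theta(x)}$.
\end{proof}

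\subsection{Proof of theorem \ref{rate}}

\begin{proof}
For the upper bound, apply Lemma \ref{solve} to $h$ with $L=\br\theta$. Then use $Q(h)-P_\theta(h)=Q(\T_\theta v)$ and $\|v\|_\F\le CL^\ell\|v\|_{\ell,L}$.

For the lower bound, note that any two probability measures satisfy
\[
d_k(Q,Q')\le\mathcal C_k(\theta)\big[\ksd(P_\theta,Q)+\ksd(P_\theta,Q')\big].
\]
Two fixed distinct Dirac masses give $\mathcal C_k(\theta)\ge c/\br\theta$, which suffices when $\m(\theta)<3$. If $\m(\theta)\ge3$, the definition of the depth provides points $x,y$ and a level $b$ such that
\begin{equation}\label{wells}
\begin{gathered}
x,y\text{ lie in different components }O_x,O_y\text{ of }\{H_\theta>b\},\\
\min\{H_\theta(x),H_\theta(y)\}\ge b+\m(\theta)-1 .
\end{gathered}
\end{equation}
Lemma \ref{onemode} gives measures $Q_x,Q_y$ with KSD at most $C\br\theta^{d+1}e^{-\m(\theta)}$. The function $h=\mathbf 1_{O_x}\psi(2(H_\theta-b))$ equals $1$ on the support of $Q_x$ and $0$ on that of $Q_y$. Also $\|h\|_{C^k}\le C\br\theta^k$. Thus $d_k(Q_x,Q_y)\ge c\br\theta^{-k}$, and the lower bound follows.

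Since $\m$ is homogeneous, $\mathcal C_k$ is polynomially bounded exactly when $\m\equiv0$. In that case $\W\le Cd_k^{1/k}$ excludes a blind spot. The converse is part 1 of Thm.~\ref{dichotomy}, proved next.
\end{proof}

\subsection{Proof of theorem \ref{dichotomy} and corollary \ref{size}}

\begin{proof}[Proof of part 1]
For small $c_0>0$, the open cone $\{\m(\theta)>c_0|\theta|\}$ is nonempty. For large $\theta$ in it, take $x,y,b$ as in \eqref{wells}. Apply Lemma \ref{onemode} at the higher level $b+\m(\theta)/2$. The two resulting measures have KSD at most $C\br\theta^{d+1}e^{-\m(\theta)/2}$.

Every path between their supports descends to the level $b$. The supports are therefore at distance at least $c\,\m(\theta)/|\theta|\ge c\,c_0$. One of the two measures is at Wasserstein distance at least $c\,c_0/2$ from $P_\theta$.
\end{proof}

\begin{proof}[Proof of part 2]
We first treat a compact set of parameters. Fix a smooth $h$ and $\epsilon>0$. By Lemma \ref{solve} and (U), each $\theta$ has a field $v\in\F$ with $\|\T_\theta v-h+P_\theta(h)\|_\infty<\epsilon$. The same field works for nearby parameters, so finitely many fields suffice. This gives
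\[
|Q(h)-P_\theta(h)|\le\epsilon+C_{h,\epsilon}\ksd(P_\theta,Q).
\]
Modulo constants, the $1$-Lipschitz functions have a finite $\epsilon$-net of smooth functions in the uniform norm. Uniform control on compact sets follows.

Next let $u$ be a Morse parameter of length one, and fix $\epsilon>0$. By the TPP, $H_u$ has a single local maximum $z_0$. At each other critical point $z_1,\dots,z_q$, its Hessian therefore has a positive eigenvalue. Choose a smooth field $\Gamma$ of positive definite endomorphisms such that $\tr(\Gamma\Hess H_u)$ is at least $3$ at $z_1,\dots,z_q$ and at least $-\epsilon$ at $z_0$.

For $u'$ near $u$, the critical set $Z(u')$ consists of $q+1$ points that move continuously, and $|\nabla H_{u'}|\ge c\,\rho(\cdot,Z(u'))$. Put $w_{u'}=\Gamma\nabla H_{u'}$.

By (U), there is a finite-dimensional subspace $\F_0\subset\F$ on which evaluation at $Z(u)$ is an isomorphism onto $\bigoplus_iT_{z_i}M$. The same holds at $Z(u')$ for $u'$ near $u$, with a bounded inverse. Approximate $w_u$ in $C^1$ by an element of $\F$, and subtract the element of $\F_0$ that has the same values on $Z(u')$. For any $\tau>0$ this gives fields $v_{u'}\in\F$, continuous in $u'$ near $u$, such that
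\[
v_{u'}=0\text{ on }Z(u'),\qquad\|v_{u'}-w_{u'}\|_{C^1}\le\tau .
\]
Both fields vanish on $Z(u')$, so $|v_{u'}-w_{u'}|\le C\tau|\nabla H_{u'}|$. For small $\tau$ it follows that $v_{u'}H_{u'}\ge c|\nabla H_{u'}|^2$.

At a critical point, $\Div w_u=\tr(\Gamma\Hess H_u)$. So for small $\tau$ there are neighborhoods $N_i$ of $z_i$, with $N_0\subset B(z_0,\epsilon)$, such that for all $u'$ near $u$,
\[
\Div v_{u'}+v_{u'}\eta\ge1\text{ on }N_1,\dots,N_q,\qquad \Div v_{u'}+v_{u'}\eta\ge-3\epsilon\text{ on }N_0 .
\]
Outside these neighborhoods $|\nabla H_{u'}|$ is bounded below. Hence $\T_{tu'}v_{u'}\ge\mathbf 1_{M\setminus N_0}-3\epsilon$ for all large $t$, uniformly in $u'$ near $u$. Integrating against $Q$ and against $P_{tu'}$ gives
\[
\W(P_{tu'},Q)\le2\epsilon+\operatorname{diam}(M)\big[6\epsilon+C_{u,\epsilon}\ksd(P_{tu'},Q)\big].
\]
Finitely many such neighborhoods cover the unit vectors of the cone. The remaining parameters lie in a compact set, which was treated above.

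Finally, if $\zeta$ is an immersion, the open cone of part 1 contains a Morse ray. This gives the stated equivalence.
\end{proof}

\begin{proof}[Proof of the corollary]
By part 1, $\zeta$ has the TPP, so Thm.~\ref{kuiper} applies. In the case of equality, the affine functions of $\zeta$ are the ratios $x^\top Ax/x^\top Bx$ for a fixed symmetric $B$. The denominator never vanishes, so we may take $B$ positive definite. The substitution $x\mapsto B^{1/2}x/|B^{1/2}x|$ turns these ratios into quadratic forms.
\end{proof}

\subsection{Proof of theorem \ref{main}}

\subsubsection{Splitting the parameter}

Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace, of dimension $r_0$, with a choice of positive roots. There are an orthonormal basis $\bar E_j$ of $\mathfrak a^\perp\subset\mathfrak p$, elements $E_j\in\mathfrak k$ and positive roots $\alpha_j$ such that
\[
[\xi,E_j]=\alpha_j(\xi)\bar E_j,\qquad[\xi,\bar E_j]=\alpha_j(\xi)E_j\qquad(\xi\in\mathfrak a).
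\]
The $E_j$ and the centralizer of $\mathfrak a$ in $\mathfrak k$ span $\mathfrak k$. Write $D_j=D_{E_j}$ and $y_j=H_{\bar E_j}$. For all $E\in\mathfrak k$ and $\xi\in\mathfrak p$ we have $D_EH_\xi=H_{[\xi,E]}$. In particular,
\begin{equation}\label{root}
D_jH_\xi=\alpha_j(\xi)\,y_j\qquad(\xi\in\mathfrak a).
\end{equation}

Let $S$ be any positive number with $\ksd(P_\theta,Q)\le S$. We use this bound only through
\begin{equation}\label{use}
\begin{aligned}
|Q(\T_\theta v)|&\le C_vS&&\text{for each polynomial field }v,\\
|Q(\T_\theta v)|&\le C\|v\|_{C^\ell}S&&\text{for all smooth $v$, under (S)}.
\end{aligned}
\end{equation}
The $K$-translates of a polynomial field form a bounded subset of a finite-dimensional space. So \eqref{use} holds with uniform constants after rotating the whole problem by any element of $K$. We may thus assume that $\theta\in\mathfrak a$ and that all simple roots are nonnegative on $\theta$. The function $\eta$ and the test function then range over their $K$-translates, which form compact sets in every $C^j$.

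Call $(L,\Lambda)$, with $1\le L<\Lambda$, a \emph{gap} for $\theta$ if no simple root takes a value in $(L,\Lambda]$ at $\theta$. There are $r_0$ simple roots, so
\begin{equation}\label{pigeon}
\text{if }1\le t_0<\dots<t_{r_0+1},\text{ then some }(t_i,t_{i+1})\text{ is a gap for }\theta .
\end{equation}
Fix a gap, and let $I$ be the set of simple roots that exceed $\Lambda$ at $\theta$. There are finitely many possible sets $I$, so constants may depend on $I$.

Let $\omega\in\mathfrak a$ be the element on which the roots in $I$ equal $1$ and the other simple roots vanish. Write $\theta=\theta'+\theta''$ in $\mathfrak a$, where the simple roots outside $I$ vanish on $\theta'$ and those in $I$ vanish on $\theta''$. Then $|\theta''|\le CL$. Put $J=\{j:\alpha_j(\omega)>0\}$. We have
\[
\alpha_j(\theta)\ge\alpha_j(\theta')\ge\Lambda\quad(j\in J),\qquad\alpha_j(\theta')=0\quad(j\notin J).
\]
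Let $K_0$ be the identity component of the stabilizer of $\omega$, with Lie algebra $\mathfrak k_0$. This group fixes $\theta'$. It also preserves $\mathfrak p_1=[\omega,\mathfrak k]=\operatorname{span}\{\bar E_j:j\in J\}$ and $\mathfrak k_1=[\omega,\mathfrak p]=\operatorname{span}\{E_j:j\in J\}$.

Put $y=(y_j)_{j\in J}$. By \eqref{root}, $|\nabla H_\omega|\asymp|y|$, so the critical set of $H_\omega$ is $Z=\{y=0\}$. Define
\[
\phi=\max_MH_\omega-H_\omega,\qquad\Sigma=\{\phi=0\}.
\]
By Thm.~\ref{flag}, $\Sigma$ is connected, it is a single $K_0$-orbit, and $\phi\asymp|y|^2$ near $\Sigma$. We allow the case $\Sigma=M$, which includes $I=\emptyset$.

The submanifold $\Sigma$ has the TPP. Indeed, $\Sigma\cap\{H_\xi\ge b\}$ is the decreasing intersection, as $t\to\infty$, of the compact connected sets $\{H_\xi-t\phi\ge b\}$.

Let $G_1,G_2,\dots$ be the Killing fields of a basis of $\mathfrak k_0$. They annihilate $H_{\theta'}$, so
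\begin{equation}\label{slow}
\T_\theta\Big(\sum_qf_qG_q\Big)=\sum_q\big[G_qf_q+f_q\,G_q(H_{\theta''}+\eta)\big].
\end{equation}
These fields span the tangent spaces of $\Sigma$ and are divergence-free on $\Sigma$. The restriction of \eqref{slow} to $\Sigma$ is therefore the Stein operator of the density $\propto e^{H_{\theta''}+\eta}$ on $\Sigma$.

Apply Lemma \ref{solve} on $\Sigma$, where the depth is zero. Express the solution in the frame $G_q$, and extend its coefficients to $M$ by a fixed linear extension operator. For every smooth $g$ on $M$ we obtain a constant $c_g$ and a field $w_g=\sum_qf_qG_q$ such that
\begin{equation}\label{onSigma}
\T_\theta w_g=g-c_g\text{ on }\Sigma,\qquad\|f_q\|_{j,L}\le CL^{2d}\|g\|_{j,L}\quad(j\ge0).
\end{equation}
If $\Sigma$ is a point, take $w_g=0$.

\subsubsection{A Stein inequality}

\begin{lemma}\label{confine}
For each integer $n\ge1$ there is $C_n>1$ such that, whenever $\Lambda\ge C_nL$,
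\[
Q(\phi^n)\le C_n(S+\Lambda^{-n}).
\]
\end{lemma}

\begin{proof}
Let $z\in Z\setminus\Sigma$. The Hessian of $H_\omega$ at $z$ has a positive eigenvalue. Otherwise, by Thm.~\ref{flag}, the orbit $K_0z$ would be open and closed in $\{H_\omega\ge H_\omega(z)\}$. This set is connected and also contains $\Sigma$, which is a contradiction.

The point $z$ commutes with $\omega$. By the conjugacy of maximal abelian subspaces in the reductive centralizer of $\omega$, we can write $z=kz_0$ with $k\in K_0$ and $z_0\in\mathfrak a$. At $z_0$ the fields $D_j$ span the tangent space, and
\[
D_iD_jH_\omega(z_0)=\alpha_j(\omega)\,D_iy_j(z_0),\qquad D_iy_j(z_0)=-\delta_{ij}\alpha_j(z_0).
\]
Hence $D_jy_j(z_0)>0$ for some $j\in J$. Put $D'=D_{kE_j}$ and $y'=H_{k\bar E_j}$. Then $D'y'(z)>0$ and $|y'|\le|y|$. Since $k$ fixes $\theta'$ and $[\theta'',\mathfrak k_1]\subset\mathfrak p_1$, we have on all of $M$
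\[
y'\,D'H_\theta=\alpha_j(\theta')\,y'^2+y'H_{[\theta'',kE_j]}\ge-CL|y|^2 .
\]

The set $Z\setminus\Sigma$ is compact. So there are finitely many such pairs $(D'_i,y'_i)$ and continuous functions $g_i\ge0$ with $\sum_ig_iD'_iy'_i>0$ on $Z\setminus\Sigma$. By uniform approximation we may take the $g_i$ to be squares of polynomials. For a large constant $A$, the polynomial field
\[
v=\sum_{j\in J}y_jD_j+A\sum_ig_iy'_iD'_i
\]
satisfies $\Div v\ge3$ on $Z\setminus\Sigma$. It depends on $\theta$ only through $I$. Moreover,
\[
|v|\le C|y|,\qquad|v\phi|\le C|y|^2,\qquad vH_\theta\ge(\Lambda-CL)|y|^2\ge\tfrac12\Lambda|y|^2,
\]
where the last estimate uses \eqref{root} and a large ratio $\Lambda/L$. It follows that
\[
\T_\theta(\phi^nv)\ge\phi^n\big(\Div v-C|y|+\tfrac12\Lambda|y|^2\big)-Cn\,\phi^{n-1}|y|^2 .
\]

Fix $\phi_0>0$ such that $\phi\asymp|y|^2$ on $\{\phi\le\phi_0\}$. On that set,
\[
\T_\theta(\phi^nv)-\phi^n\ge\phi^n(c\Lambda\phi-C)\ge-C\Lambda^{-n}.
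\]
On the compact set $\{\phi\ge\phi_0\}$ we have $\Div v\ge3$ wherever $y=0$. So $\T_\theta(\phi^nv)\ge\phi^n$ there once $\Lambda$ is large. Thus
\[
\T_\theta(\phi^nv)\ge\phi^n-C\Lambda^{-n}\quad\text{on }M.
\]
Integrate this against $Q$, and apply \eqref{use} to the polynomial field $\phi^nv$.
\end{proof}

\subsubsection{Proof of part 1}

\begin{proof}
Fix a smooth $h$, a number $\epsilon>0$ and a scale $L$. In \eqref{onSigma} with $g=h$, approximate the coefficients $f_q$ in $C^1$ by polynomials. By \eqref{slow}, the resulting function $\T_\theta w$ depends on $\theta$ only through $\theta''$.

The parameter $\theta''$ and the translates of $(\eta,h)$ range over a compact set. Hence there is a finite list of polynomial fields $w=\sum_qf_qG_q$ and constants $b$ such that, in each case, one pair satisfies $|\T_\theta w-h+b|\le\epsilon$ on $\Sigma$. These functions are uniformly Lipschitz on $M$. Therefore $|\T_\theta w-h+b|\le2\epsilon+B\phi$ on $M$, where $B$ depends only on $h,\epsilon,L$.

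By \eqref{use} and Lemma \ref{confine}, there is a finite number $B(L)$, depending also on $h$ and $\epsilon$, such that
\[
|Q(h)-b|\le2\epsilon+B(L)(S+\Lambda^{-1})
\]
whenever $(L,\Lambda)$ is a gap with $\Lambda\ge C_1L$. The same bound holds for $P_\theta$ in place of $Q$, since its KSD is zero.

Define $t_0=1$ and $t_{i+1}=\max\{C_1t_i,B(t_i)/\epsilon\}$. Take $S=\epsilon/\max_{i\le r_0}B(t_i)$, which does not depend on $\theta$. By \eqref{pigeon}, $\ksd(P_\theta,Q)\le S$ implies $|Q(h)-P_\theta(h)|\le8\epsilon$ for every $\theta$. A finite $\epsilon$-net of the $1$-Lipschitz functions modulo constants completes the proof.
\end{proof}

\subsubsection{Proof of part 2}

\begin{proof}
Put $a=2d+3$, and consider a gap with $\Lambda=L^{2a}$.

We first record a division property. Every smooth $e$ that vanishes on $Z$ can be written as
\begin{equation}\label{divide}
e=\sum_{j\in J}y_je_j,\qquad\|e_j\|_{C^i}\le C\|e\|_{C^{i+1}}\quad(i\ge0).
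\end{equation}
Indeed, the nondegeneracy in Thm.~\ref{flag} shows that the kernel of $dy$ along $Z$ is the tangent space of $Z$. Near a point of $Z$, some of the $y_j$ are thus coordinates transverse to $Z$, and Taylor's formula gives \eqref{divide}. Away from $Z$, take $e_j=ey_j/|y|^2$. A fixed partition of unity joins these choices.

Fix a smooth cutoff $\chi$ that equals $1$ near $\Sigma$ and $0$ near $Z\setminus\Sigma$. For a smooth $g$, let $e=g-c_g-\T_\theta w_g$. By \eqref{slow} and \eqref{onSigma}, $e$ vanishes on $\Sigma$ and
\[
\|e\|_{i,L}\le CL^{2d+1}\|g\|_{i+1,L}.
\]
By \eqref{divide}, $\chi e=\sum_{j\in J}y_je_j$ with $\|e_j\|_{i,L}\le CL^{2d+2}\|g\|_{i+2,L}$. By \eqref{root},
\[
\T_\theta(e_jD_j)=\alpha_j(\theta)\,y_je_j+D_je_j+e_jD_j\eta .
\]
We obtain the identity
\begin{equation}\label{step}
g=c_g+\T_\theta v_g+(1-\chi)e+g^+,
\end{equation}
where
\[
v_g=w_g+\sum_{j\in J}\frac{e_jD_j}{\alpha_j(\theta)},\qquad g^+=-\sum_{j\in J}\frac{D_je_j+e_jD_j\eta}{\alpha_j(\theta)} .
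\]
Recall that $\alpha_j(\theta)\ge\Lambda=L^{2a}$ for $j\in J$, and that $1-\chi$ vanishes near $\Sigma$. For any fixed $n$ this gives
\[
\|v_g\|_{i,L}\le CL^a\|g\|_{i+2,L},\qquad
|(1-\chi)e|\le CL^a\|g\|_{1,L}\,\phi^n,\qquad
\|g^+\|_{i,L}\le C\Lambda^{-1/2}\|g\|_{i+3,L}.
\]

Let $k=\ell+6n$ and $\|h\|_{C^k}\le1$. Apply \eqref{step} $2n$ times, starting from $g=h$ and replacing $g$ by $g^+$ each time. Summing the identities gives a constant $b$ and a field $v$ such that
\[
\|v\|_{C^\ell}\le CL^{a+\ell},\qquad|h-b-\T_\theta v|\le CL^a\phi^n+C\Lambda^{-n}.
\]
Integrate against $Q$ and against $P_\theta$, using \eqref{use} and Lemma \ref{confine}. Provided that $\Lambda\ge C_nL$, we get
\begin{equation}\label{final}
d_k(P_\theta,Q)\le C\big(L^{a+\ell}S+\Lambda^{1-n}\big).
\end{equation}

It remains to choose the scales. For $S<1$ put
\[
\tau=\frac{\delta}{(a+\ell)(2a)^{r_0}},\qquad n=\Big\lceil1+\frac1\tau\Big\rceil,\qquad t_i=S^{-\tau(2a)^i}\quad(0\le i\le r_0+1).
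\]
By \eqref{pigeon}, some $(L,\Lambda)=(t_i,t_{i+1})$ is a gap, and it satisfies $\Lambda=L^{2a}$. The condition $\Lambda\ge C_nL$ holds when $S\le S_0$, for a constant $S_0\in(0,1)$ independent of $\theta$. Also $L^{a+\ell}\le S^{-\delta}$ and $\Lambda^{1-n}\le S^{\tau(n-1)}\le S$.

So \eqref{final} gives $d_k(P_\theta,Q)\le CS^{1-\delta}$ for $S\le S_0$. For $S>S_0$ the same bound follows from $d_k\le2$. Letting $S$ decrease to $\ksd(P_\theta,Q)$ proves \eqref{nearlinear}.
\end{proof}

\subsection{Proof of theorem \ref{sharp}}

\begin{proof}
Let $u$ be a Morse parameter and $h=H_u$. Suppose that $|Q(h)-P_{tu}(h)|\le C\ksd(P_{tu},Q)$ for all $t>0$ and all $Q$. For smooth $g$ with $P_{tu}(g)=0$, take $Q=(1+\epsilon g)P_{tu}$ with small $\epsilon$. This gives
\[
|P_{tu}(gh)|\le C\sup_{\|v\|_\F\le1}P_{tu}(g\,\T_{tu}v).
\]
By the Hahn--Banach and Riesz theorems, there is $v_t\in\F$ with $\|v_t\|_\F\le C$ and $P_{tu}(g\,\T_{tu}v_t)=P_{tu}(gh)$ for all such $g$. Hence
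\begin{equation}\label{exact}
\Div v_t+v_t\eta+t\,v_th=h-P_{tu}(h).
\end{equation}
Along a sequence $t\to\infty$, the fields $v_t$ converge in $C^1$ to a field $v$. Dividing \eqref{exact} by $t$ shows that $vh=0$.

Let $z$ minimize $h$, and expand the identity $vh=0$ at $z$. The first-order term gives $v(z)=0$. The second-order term shows that $\Hess h(z)\,\nabla v(z)$ is skew-symmetric, so $\Div v(z)=0$. Since $v_th(z)=0$, the left side of \eqref{exact} at $z$ tends to $0$. The right side tends to $\min h-\max h<0$, a contradiction.
\end{proof}

\subsection{Proof of theorem \ref{test}}

\begin{proof}
Part 1 is Thm.~\ref{main} with $Q=\widehat Q_n$. For part 2, write $\theta=\hat\theta$ and $S=V_n(\theta)^{1/2}$. Part 1 gives $S>\delta$.

Consider $w=\sum_E(D_EH_\theta)D_E$, where $E$ runs over a basis of $\mathfrak k$. This polynomial field is linear in $\theta$, so $\|w\|_\F\le C|\theta|$. Also $\T_\theta w\ge c|\nabla H_\theta|^2-C|\theta|$. Thus
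\[
\widehat Q_n(|\nabla H_\theta|^2)\le C|\theta|(1+S).
\]
Since $\kappa_\theta(x,x)\le C(1+|\nabla H_\theta(x)|^2)$, we obtain
\[
\sum_i\hat\lambda_i=\frac1n\sum_i\kappa_\theta(x_i,x_i)\le C\br\theta(1+S).
\]
By Markov's inequality, the critical value is at most $C\br\theta(1+S)/\beta$. The statistic $nS^2$ exceeds it as soon as $n>C\br\theta(1+\delta)/(\beta\delta^2)$.
\end{proof}

\end{document}
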